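# Sharp Mesh Bounds for Markov $\varepsilon$-Equilibria of Decentralized Stochastic Games under Prospect Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fine a grid of action probabilities must be in order to contain a Markov $\varepsilon$-equilibrium of a discounted decentralized stochastic game under prospect theory. The game is finite and possibly nonstationary, the initial state is given, and $\varepsilon$ is the normalized regret. Wu and Zhang give a sufficient mesh for Lipschitz weighting functions, which is exponentially small in the effective horizon. We prove upper and worst-case lower bounds on the denominator $k$ of the grid.

For a Lipschitz weighting function $w$, $k=O(m/\varepsilon)$ suffices for every discount factor, where $m$ is the total number of local states and actions up to a constant factor. Suppose that $w$ is also $C^2$ with positive slope near zero, and that there are two players with at most $d$ states and $d$ actions each. Then the optimal $k$, over all discount factors, is $\Theta(\min\{\varepsilon^{-2}\ln d,\ \varepsilon^{-1}\sqrt{d\ln d}\})$.

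For a class of weighting functions that contains Prelec's, the optimal $k$ is $\Theta(w'(\varepsilon)/\varepsilon)$, provided that the size of the game and either the discount factor or a mixing rate are fixed. For Prelec's function this is $\varepsilon^{-2+o(1)}$, whereas uniform continuity gives no polynomial bound. With $n$ Prelec players, $k$ may have to be $(2^n/\varepsilon)^{2-o(1)}$. The main tool is a rounding of Markov strategies whose error does not accumulate over time.

## 1 Introduction

Proofs that a finite grid of strategies contains an approximate equilibrium fall into two groups: 1) continuity arguments, which move an exact equilibrium to a nearest grid point; 2) sampling and discrepancy arguments, which make the rounding errors cancel. Both are well developed for static games with expected utility. Ortiz [14] gives bounds of the first kind. Althöfer [1] and Lipton et al [12] show by sampling that denominators of order $\varepsilon^{-2}\ln d$ suffice for two players with $d$ actions, and [1] shows that the logarithm is needed. Babichenko et al [5] extend the upper bound to many players. Arieli and Babichenko [3] connect the problem with discrepancy theory.

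We study the same question for decentralized stochastic games [2], where each player controls and observes a private Markov chain. Etesami et al [10] bring prospect theory (PT) into this model, so that the probabilities of the opponents are distorted by a weighting function $w$. Wu and Zhang [21] treat the nonstationary discounted case. They prove that a Markov equilibrium exists for each initial state, and they search for an approximate one on a grid of mesh $\delta$. For Lipschitz $w$, their sufficient value of $1/\delta$ contains the factor $\sum_i(|S_i||A_i|)^{\hat m}$, where $\hat m$ is a truncation horizon. For the function of Prelec [17], which they use in their simulation, they give no explicit mesh.

The static results do not apply, for two reasons. First, a Markov strategy is rounded at infinitely many stages, and every error is carried forward by the chain. Second, the usual weighting functions have infinite slope at zero, so that a very small probability is clearly visible to the opponents. The related work on dynamic models has other aims. Krishna et al [11] round stage by stage in zero-sum games with entropy objectives, and Peng [15] rounds the policy of a Markov decision process while controlling a single discounted return. To our knowledge, no lower bound on the mesh has been given for the model of [21].

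The contributions of this paper are the following. The mesh is $1/k$, and $\varepsilon$ is a sufficiently small normalized regret.

1) We round any Markov strategy so that its marginal distributions change by $O((|S|+|A|)/k)$ at all times simultaneously. For Lipschitz $w$, this gives a mesh that is linear in $\varepsilon$ and independent of the discount factor (Theorem 1).

2) For two players, and Lipschitz $w$ that is $C^2$ with positive slope near zero, we determine the worst-case regret on the grid up to a constant factor, jointly in $k$ and the size of the game (Theorem 2). This includes games without PT.

3) Under a regularity condition that allows infinite slope, we show that the optimal $k$ has order $w'(\varepsilon)/\varepsilon$ when the size of the game and a mixing parameter are bounded. For Prelec's function and for power-like functions with infinite slope, we also show that $k$ must grow exponentially with the number of players (Theorem 3 and Corollary 1).

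Section 2 describes the model, and Section 3 proves two rounding lemmas. Section 4 contains the upper and lower bounds. Section 5 applies them to the algorithm of [21], and Section 6 concludes.

## 2 The Model of Stochastic Games

**Notation**: We write $\langle f,\rho\rangle=\sum_yf(y)\rho(y)$. The letters $c$ and $C$ denote positive constants that depend only on $w$. The symbol $\asymp$ means equality up to such constants.

The game $G$ has players $i=1,\dots,n$, stages $t=1,2,\dots$, and the following elements.

1. Player $i$ has finite state and action spaces $S_i$ and $A_i$, a given initial state $x^i$, and transition probabilities $q^i_t(\cdot|s,a)$. The chains move independently. A strategy uses only the player's own history.
2. Let $O_i=\prod_{j\ne i}(S_j\times A_j)$. The function $u^i_t:S_i\times A_i\times O_i\to[-1,1]$ is the stage payoff after the valuation function of PT has been applied.
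3. The weighting function $w:[0,1]\to[0,1]$ is continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$. For simplicity it is common to all players.
4. The discount factor is $\beta\in(0,1)$. We put $\theta_t=(1-\beta)\beta^{t-1}$.

Let $\rho^i_t$ and $\mu^i_t$ be the distributions of player $i$'s state-action pair and state at stage $t$. They satisfy
$$
\mu^i_t(s)=\sum_a\rho^i_t(s,a),\qquad \mu^i_1=\mathbf 1_{x^i},\qquad \mu^i_{t+1}(s')=\sum_{s,a}\rho^i_t(s,a)q^i_t(s'|s,a).\tag{1}
$$
Conversely, every nonnegative solution of (1) is generated by a Markov strategy, namely $\pi^i_t(a|s)=\rho^i_t(s,a)/\mu^i_t(s)$ wherever $\mu^i_t(s)>0$ [21, Lemma 2].

For $o\in O_i$ let $P^i_t(o)=\prod_{j\neq i}\rho^j_t(o^j)$. The perceived reward and the normalized payoff of player $i$ are
$$
g^i_t(s,a)=\sum_{o\in O_i}w\big(P^i_t(o)\big)\,u^i_t(s,a,o),\qquad U_i(\pi)=\sum_{t\ge1}\theta_t\langle g^i_t,\rho^i_t\rangle .
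$$

**Definition 1.** The *regret* of a profile $\pi$ is
$$R(\pi)=\max_i\sup_{\sigma}\big[U_i(\sigma,\pi^{-i})-U_i(\pi)\big],$$
where $\sigma$ ranges over all strategies of player $i$. A Markov strategy is *$k$-uniform* if all its probabilities are multiples of $1/k$. We denote by $R_k(G)$ the least regret of a $k$-uniform Markov profile. It is attained by compactness.

Our bounds use the parameters
$$
m_i=4|S_i|+|A_i|,\quad m=\sum_im_i,\quad \bar A=\max_i|A_i|,\quad D=\max\{2,\max_i|O_i|\},\quad \tau=\frac1{1-\beta\nu}.
$$
Here $\nu$ is the supremum of $\frac12\|q^i_t(\cdot|s,a)-q^i_t(\cdot|s',a')\|_1$ over all arguments.

**Remark 1.**

(a) If the stage payoffs are bounded by $K$ instead of $1$, then accuracy $\varepsilon_0$ in the sense of [21] corresponds to regret $\varepsilon=(1-\beta)\varepsilon_0/K$.

(b) We always have $\tau\le1/(1-\beta)$. If the transition probabilities are bounded away from zero, then $\tau$ is bounded independently of $\beta$.

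(c) All our lower-bound examples have time-independent payoffs.

**Lemma 1.**

(a) For $0\le\eta\le1/\bar A$, the game restricted to Markov strategies with all probabilities at least $\eta$ has an equilibrium. For $\eta=0$, this equilibrium has regret zero.

(b) For any two profiles $\pi$ and $\hat\pi$, with hats marking the quantities of $\hat\pi$,
$$
R(\hat\pi)\le R(\pi)+\max_i\sum_t\theta_t\Big(|\langle g^i_t,\hat\rho^i_t-\rho^i_t\rangle|+2\|\hat g^i_t-g^i_t\|_\infty\Big).\tag{2}
$$

*Proof:* (a) We follow [21, Theorem 1]. The marginals of the permitted strategies are the nonnegative solutions of (1) with $\rho^i_t(s,a)\ge\eta\mu^i_t(s)$. They form a nonempty convex set, which is compact in the product topology. Each $U_i$ is continuous, and it is linear in $\rho^i$. Hence the Kakutani–Fan–Glicksberg theorem gives an equilibrium. For $\eta=0$, the set contains the marginals of every strategy.

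(b) A deviation from $\hat\pi$ with marginals $\xi_t$ gains $\sum_t\theta_t\langle\hat g^i_t,\xi_t-\hat\rho^i_t\rangle$. Now write
$$
\langle\hat g^i_t,\xi_t-\hat\rho^i_t\rangle=\langle g^i_t,\xi_t-\rho^i_t\rangle+\langle g^i_t,\rho^i_t-\hat\rho^i_t\rangle+\langle\hat g^i_t-g^i_t,\xi_t-\hat\rho^i_t\rangle.\qquad\Box
$$

## 3 The Rounding of Markov Strategies

In this section we fix one player and drop the index. Let $\pi$ be a Markov strategy, let $k\ge1$, and put $m_0=4|S|+|A|$. For each $t$, let $F_t$ be a nonempty set of at most $M$ functions from $S\times A$ to $[-1,1]$.

The next proof uses two ideas from discrepancy theory. One is the method of floating variables of Beck and Fiala [8] and Bárány and Grinberg [7]. The other is to find a direction of negative curvature for a regularized maximum, as in [6, 16]. The marginals are not linear in the strategy, so we move along straight lines in the space of marginals. We also weight each variable by the probability of its state.

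**Lemma 2.** There is a $k$-uniform Markov strategy $\hat\pi$ with the following properties.

(a) $\|\rho^{\hat\pi}_t-\rho^\pi_t\|_1\le m_0/k$ for every $t$.

(b) If all probabilities of $\pi$ are at least $\eta$, where $k\eta$ is a positive integer, then for every $t$,
$$e^{-m_0/(k\eta)}\rho^\pi_t\le\rho^{\hat\pi}_t\le e^{m_0/(k\eta)}\rho^\pi_t.$$

(c) $\displaystyle\sum_t\theta_t\max_{f\in F_t}|\langle f,\rho^{\hat\pi}_t-\rho^\pi_t\rangle|\le\frac{\sqrt{2m_0\ln(2M)}}{k}$.

*Proof:* Call $(t,s,a)$ an *entry* and $(t,s)$ a *row*. Let $\pi^-$ and $\pi^+$ be obtained by rounding each entry of $\pi$ down and up to a multiple of $1/k$. We consider only Markov strategies $\sigma$ with $\pi^-\le\sigma\le\pi^+$.

An entry of $\sigma$ *floats* if it is not a multiple of $1/k$. Since rows sum to one, a row with a floating entry has at least two. Such a row can be made $k$-uniform by moving only its floating entries to their bounds.

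Put $\lambda=k\sqrt{2\ln(2M)/m_0}$, and define
$$
\begin{aligned}
H_t(\sigma)&=\frac1\lambda\ln\sum_{f\in F_t\cup(-F_t)}\exp\big(\lambda\langle f,\rho^\sigma_t-\rho^\pi_t\rangle\big),\\
E_t(\sigma)&=\sum_{s,a}\mu^\sigma_t(s)\big(\sigma_t(a|s)-\pi^-_t(a|s)\big)\big(\pi^+_t(a|s)-\sigma_t(a|s)\big),\\
\Phi_T(\sigma)&=\sum_{t\le T}\theta_t\Big(H_t(\sigma)+2\lambda\sum_{j\le t}E_j(\sigma)\Big).
\end{aligned}
$$

*Step 1: the construction.* Let $\sigma^0=\pi$. Suppose that $\sigma^{T-1}$ agrees with $\pi$ from stage $T$ on, and that its state distribution at stage $T$ is $\mu^\pi_T$. Let $\mathcal C_T$ be the compact set of strategies that agree with $\pi$ after stage $T$ and keep every non-floating entry of $\sigma^{T-1}$. We choose two minimizers:

- $\sigma^T$ minimizes $\Phi_T$ on $\mathcal C_T$ subject to $\mu^\sigma_{T+1}=\mu^\pi_{T+1}$. Note that $\sigma^{T-1}$ is feasible.
- $\hat\pi^T$ minimizes $\Phi_T$ on all of $\mathcal C_T$.

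Rows of probability zero affect neither the marginals nor $\Phi_T$. In both minimizers we therefore make these rows $k$-uniform at stages $t\le T$.

*Step 2: at stages $t\le T$, fewer than $4|S|$ entries of $\sigma^T$ float, and no entry of $\hat\pi^T$ floats.* Let $\sigma$ be either minimizer, with marginals $\rho$ and $\mu$. Suppose that it has $J\ge1$ floating entries at these stages. For a vector $y\in\mathbb R^J$ on these entries, extended by zero, define
$$
\dot\mu_1=0,\qquad\dot\rho_t(s,a)=y_t(s,a)+\sigma_t(a|s)\dot\mu_t(s),\qquad\dot\mu_{t+1}(s')=\sum_{s,a}\dot\rho_t(s,a)q_t(s'|s,a).
$$
By induction, $\dot\rho_t$ vanishes wherever $\rho_t$ does.

Let $\mathcal Y$ be the subspace of vectors $y$ with zero row sums. In the case $\sigma=\sigma^T$ we also require $\dot\mu_{T+1}=0$, which adds at most $|S|-1$ independent conditions. For $y\in\mathcal Y$ and small $|z|$, the sequence $\rho+z\dot\rho$ is generated by the strategy
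$$
\sigma_t(a|s)+\frac{z\,y_t(s,a)}{\mu_t(s)+z\dot\mu_t(s)},
$$
with rows of probability zero left unchanged. This strategy is feasible for the minimization that defines $\sigma$.

We compute the second derivative of $\Phi_T$ along this curve at $z=0$. The term of $E_t$ belonging to $(s,a)$ is an affine function of $z$ minus $z^2y_t(s,a)^2/(\mu_t(s)+z\dot\mu_t(s))$. Its second derivative is at most $-2y_t(s,a)^2$. The second derivative of $H_t$ is at most $\lambda\sum_fp_{t,f}\langle f,\dot\rho_t\rangle^2$, where $p_t$ is a probability vector that does not depend on $y$. Hence
$$
\Phi_T''\le\lambda\big(\Gamma(y)-4\|y\|_*^2\big),\qquad
\Gamma(y)=\sum_{t\le T}\theta_t\sum_fp_{t,f}\langle f,\dot\rho_t\rangle^2,\qquad
\|y\|_*^2=\sum_e y_e^2\sum_{t=t(e)}^T\theta_t,\tag{3}
$$
where $t(e)$ is the stage of the entry $e$.

The quadratic form $\Gamma$ is positive semidefinite on $\mathbb R^J$. If $y$ is the indicator of $e$, then $\dot\rho_t$ is zero for $t<t(e)$ and is a probability vector for $t\ge t(e)$. For this $y$ we get $\Gamma(y)\le\|y\|_*^2$. Thus the trace of $\Gamma$ with respect to the Euclidean norm $\|\cdot\|_*$ is at most $J$.

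Suppose that $\dim\mathcal Y>J/4$. Then some vector of an orthonormal basis of $\mathcal Y$ has $\Gamma(y)<4$, and (3) contradicts minimality. For $\hat\pi^T$ we have $\dim\mathcal Y\ge J/2$, so no entry floats. For $\sigma^T$ we have $\dim\mathcal Y\ge J/2-|S|+1$, so $J<4|S|$.

*Step 3: the estimates for $\hat\pi^T$.* The marginal of $\sigma^{T-1}$ at stage $T$ is $\rho^\pi_T$, so $H_T(\sigma^{T-1})\le\ln(2M)/\lambda$. By Step 2, $\sum_{j<T}E_j(\sigma^{T-1})\le4|S|/(4k^2)$. Also $E_T(\sigma^{T-1})\le|A|/(4k^2)$. Therefore
$$
\Phi_T(\hat\pi^T)\le\Phi_T(\sigma^T)\le\Phi_T(\sigma^{T-1})\le\Phi_{T-1}(\sigma^{T-1})+\theta_T\Big(\frac{\ln(2M)}\lambda+\frac{\lambda m_0}{2k^2}\Big).
$$
The last bracket equals $\sqrt{2m_0\ln(2M)}/k$. Since $E_j\ge0$ and $H_t$ dominates the maximum in (c), induction shows that $\hat\pi^T$ satisfies (c) with the sum restricted to $t\le T$.

For (a) and (b), fix $t\le T$ and compare $\hat\pi^T$ with $\sigma^{t-1}$, whose marginal at stage $t$ is $\rho^\pi_t$. An entry that has stopped floating is never changed again. So the two strategies differ in at most $4|S|$ entries before stage $t$, and every entry differs by at most $1/k$.

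Stochastic kernels do not increase $\ell_1$ distances. The earlier stages thus contribute at most $4|S|/k$ to the distance in (a), and stage $t$ contributes at most $|A|/k$. This proves (a).

In case (b) we have $\pi^-\ge\eta$. The probabilities of a path up to stage $t$ under the two strategies differ in at most $4|S|+1\le m_0$ factors. Each factor changes by a ratio of at most $1+1/(k\eta)$ in either direction. Summing over paths proves (b).

*Step 4: the limit.* There are finitely many $k$-uniform decision rules at each stage. Hence a subsequence of $(\hat\pi^T)$ is eventually constant at every stage. Its limit satisfies (a) and (b). It also satisfies (c), because the terms of that sum are nonnegative. $\Box$

For coarse grids we use sampling, as in [1, 12]. That the horizon does not enter is related to the total variance arguments of [4].

**Lemma 3.** There is a $k$-uniform Markov strategy $\hat\pi$ with
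$$
\sum_t\theta_t\max_{f\in F_t}|\langle f,\rho^{\hat\pi}_t-\rho^\pi_t\rangle|\le\sqrt{2\ln(2M)/k}.
$$

*Proof:* Independently for each row, let $\hat\pi_t(\cdot|s)$ be the empirical distribution of $k$ independent draws from $\pi_t(\cdot|s)$. We claim that, for every real function $f$ on $S\times A$,
$$
\mathbb E\exp\big(k\langle f,\rho^{\hat\pi}_t\rangle\big)\le\langle e^f,\rho^\pi_t\rangle^k.\tag{4}
$$
Condition on the stages before $t$, which determine $\hat\mu=\mu^{\hat\pi}_t$. Put $\varphi(s)=\ln\sum_a\pi_t(a|s)e^{f(s,a)}$. Since $\hat\mu(s)\le1$, Jensen's inequality bounds the conditional expectation as follows:
$$
\prod_s\Big(\sum_a\pi_t(a|s)e^{\hat\mu(s)f(s,a)}\Big)^k\le\exp\big(k\langle\varphi,\hat\mu\rangle\big).
$$
For $t=1$ this is (4). For $t>1$ let $\tilde f(s,a)=\ln\sum_{s'}q_{t-1}(s'|s,a)e^{\varphi(s')}$. Then $\langle\varphi,\hat\mu\rangle\le\langle\tilde f,\rho^{\hat\pi}_{t-1}\rangle$ and $\langle e^{\tilde f},\rho^\pi_{t-1}\rangle=\langle e^f,\rho^\pi_t\rangle$. So (4) follows by induction.

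Now let $|f|\le1$ and apply (4) to $\lambda f/k$, for any real $\lambda$. Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda\langle f,\rho^{\hat\pi}_t-\rho^\pi_t\rangle\big)\le e^{\lambda^2/(2k)}.$$
The expected maximum of $2M$ such variables is at most $\sqrt{2\ln(2M)/k}$. Sum over $t$, and choose an outcome that does not exceed the mean. $\Box$

## 4 The Existence of $\varepsilon$-Equilibria on the Grid

### 4.1 Lipschitz Weighting Functions

**Theorem 1.** If $w$ is $L$-Lipschitz, then $R_k(G)\le2Lm/k$ for every game $G$ and every $k\ge1$.

*Proof:* Round each strategy of an exact equilibrium by Lemma 2(a). Then $\|\hat P^i_t-P^i_t\|_1\le(m-m_i)/k$, so $\|\hat g^i_t-g^i_t\|_\infty\le L(m-m_i)/k$. Since $\|g^i_t\|_\infty\le L$, the remaining term in (2) is at most $Lm_i/k$. $\Box$

The dependence on the size of the game can be determined exactly under a condition at zero.

**Assumption 1.** The function $w$ is Lipschitz on $[0,1]$ and twice continuously differentiable on $[0,y_0]$ for some $y_0>0$. Moreover, $w'(0)>0$.

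This holds for $w(y)=y$. It also holds for the example $w(y)=1-(1-y)^\alpha$, $\alpha>1$, mentioned in [21].

**Theorem 2.** Let Assumption 1 hold, and let $d\ge3$ and $k\ge1$. Then
$$
\sup_GR_k(G)\asymp\min\Big\{1,\ \frac{\sqrt{\min\{k,d\}\,\ln d}}{k}\Big\}.
$$
The supremum is over two-player games with at most $d$ states and $d$ actions per player, and over all discount factors.

*Proof:* Let $L$ be a Lipschitz constant of $w$. Put $c_0=w'(0)$ and $c_1=\frac12\max_{[0,y_0]}|w''|$.

*Upper bound.* Every profile has regret at most $2L$. To obtain the second bound, take an exact equilibrium. For player $j$ with opponent $i$, let $F_t$ consist of the following functions of $o\in S_j\times A_j$:

- $u^i_t(s,a,o)\,w'(\min\{\rho^j_t(o),y_0\})/L$, for each $(s,a)\in S_i\times A_i$;
- the indicator of each point of $S_j\times A_j$;
- $g^j_t(o)/L$.

We may take $M=2d^2+1$. Write $\Delta=\hat\rho^j_t-\rho^j_t$ and $\xi^j_t=\max_{f\in F_t}|\langle f,\Delta\rangle|$. The better of Lemma 2(c) and Lemma 3 gives a rounding with
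$$
\sum_t\theta_t\xi^j_t\le\frac{\sqrt{2\min\{k,5d\}\ln(2M)}}k .
$$

Consider the remainders $w(\hat\rho^j_t(o))-w(\rho^j_t(o))-w'(\min\{\rho^j_t(o),y_0\})\Delta(o)$. If both probabilities are at most $y_0$, the remainder has absolute value at most $c_1\Delta(o)^2\le c_1\xi^j_t|\Delta(o)|$. There are at most $2/y_0$ other points $o$, and at each of them it is at most $2L\xi^j_t$. Hence
$$\|\hat g^i_t-g^i_t\|_\infty\le(L+2c_1+4L/y_0)\,\xi^j_t.$$
Also $|\langle g^j_t,\Delta\rangle|\le L\xi^j_t$. The bound now follows from (2).

*Lower bound.* In the example, player 1 makes one choice, and her chain stores its rounding error forever. Player 2 tests this error in a different direction at each stage.

Put $r=\min\{2k,\lfloor(d-1)/2\rfloor\}$ and $\ell=\min\{r,\lfloor\log_2d\rfloor\}$. Split $\{1,\dots,r\}$ into $\ell$ blocks, each of size at least $r/(2\ell)$, and let $b(j)$ be the block containing $j$. Let $h_2,h_3,\dots$ run through $\{-1,1\}^r$ with period $p=2^r$. Take $\beta$ with $\beta^p\ge1/2$. Fix a positive constant $\kappa\le\min\{y_0,1/2\}$ with $162\,c_1\kappa\le c_0$.

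Player 1 has actions $0,1,\dots,r$. Her states are the initial state $\ast$ and the pairs $(j,\varsigma)$, with $1\le j\le r$ and $\varsigma=\pm1$. Her transitions are as follows.

- At stage 1, an action $j\ge1$ leads to $(j,h_2(j))$ with probability $\kappa$. In addition, every action leads to each state $(j',-h_2(j'))$ with probability $\kappa/(2k)$. The remaining probability stays at $\ast$.
- At stages $t\ge2$, the action has no effect. The state $\ast$ is kept, and $(j,\varsigma)$ moves to $(j,\varsigma h_t(j)h_{t+1}(j))$.

Player 2 has the actions $a\in\{-1,1\}^\ell$ and two states, *on* and *off*. At each stage $t\ge2$ he is on with probability $\kappa$, independently of the past. The payoffs are $u^2=-u^1=\varsigma a_{b(j)}$ when player 1 is at $(j,\varsigma)$ and player 2 is on. Otherwise they are zero.

Fix a $k$-uniform profile. Let $x_j$ be the probability of action $j$ at stage 1, and put $e_j=x_j-1/(2k)$ for $1\le j\le r$. Then $|e_j|\ge1/(2k)$ and $x_j\le2|e_j|$. At stage $t\ge2$, the states $(j,h_t(j))$ and $(j,-h_t(j))$ have probabilities $\kappa x_j$ and $\kappa/(2k)$. Summing over the blocks $b$, define
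$$
Y=\sum_{t\ge2}\theta_t\sum_b\Big|\sum_{j\in b}h_t(j)e_j\Big|,\qquad Z=\sum_b\Big(\sum_{j\in b}e_j^2\Big)^{1/2}\ge\frac{\sqrt{r\ell}}{2\sqrt2\,k}.
$$
Each sign vector receives total weight at least $\beta^p/p\ge1/(2p)$ in $Y$. Khintchine's inequality, $\mathbb E|\sum\pm e_j|\ge(\sum e_j^2/3)^{1/2}$, then gives $Y\ge Z/4$. Moreover, $\|e\|_2^2\le2Z$, because $\|e\|_1\le2$.

Let $z_t$ be player 2's mixed action when he is on. If $w(y)$ were replaced by $c_0y$, his payoff would be
$$
U^0=c_0\kappa^2\sum_{t\ge2}\theta_t\sum_az_t(a)\sum_ja_{b(j)}h_t(j)e_j .
$$
We have $|w(y)-c_0y|\le c_1y^2$ on $[0,\kappa]$. So, for every strategy of player 2,
$$
|U_2-U^0|\le c_1\kappa^3\sum_j\Big(x_j^2+\frac1{4k^2}\Big)\le5c_1\kappa^3\|e\|_2^2\le10c_1\kappa^3Z .
$$
For player 1,
$$
U_1=-\kappa\sum_{t\ge2}\theta_t\sum_aw(\kappa z_t(a))\sum_ja_{b(j)}h_t(j)e_j,\qquad\text{so}\qquad|U_1+U^0|\le c_1\kappa^3Y .
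$$

Player 1 can obtain $0$ by deviating to $x_j=1/(2k)$ for all $j\ge1$. Player 2 can make $U^0$ equal to $c_0\kappa^2Y$ by matching the sign of each block. Adding their two gains, we get
$$
2R\ge c_0\kappa^2Y-c_1\kappa^3(20Z+Y)\ge\kappa^2Y(c_0-81c_1\kappa)\ge c\,\frac{\sqrt{r\ell}}k .
$$
If $\ell=r=2k$, the right side is a positive constant. In all other cases, $r\ge\min\{k,d\}/4$ and $\ell\ge(\ln d)/4$. $\Box$

**Remark 2.**

(a) For small $\varepsilon$, the least $k$ that guarantees regret $\varepsilon$ in Theorem 2 has order $\min\{\varepsilon^{-2}\ln d,\ \varepsilon^{-1}\sqrt{d\ln d}\}$. For static $d\times d$ games with linear $w$, Spencer's theorem and linear discrepancy [19, 13] give regret $O(\sqrt d/k)$. Theorem 2 shows that this static bound does not extend to stochastic games.

(b) The independence of the chains is essential. Consider the Big Match [9], a zero-sum game with normalized value $1/2$. Continuing pays player 1 one unit against Right and nothing against Left. Stopping pays one unit forever against Left and nothing forever against Right. Against a $k$-uniform Markov strategy, let player 2 choose Right at the first $3k$ stages where stopping has positive probability, and Left otherwise. Player 1 then obtains at most $3k(1-\beta)+e^{-3}$. Hence regret below $1/8$ requires $k>1/(15(1-\beta))$.

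### 4.2 Weighting Functions with Unbounded Slope

**Assumption 2.** The function $w$ has a continuous positive derivative on $(0,1)$. There is a constant $B\ge1$ such that
$$
\min\{y,1-y,\eta\}\,w'(y)\le B\,\eta\,w'(\eta),\qquad y\in(0,1),\ \eta\in(0,1/2].\tag{5}
$$

In particular,
$$
w'(z)\le Bw'(y)\quad\text{and}\quad yw'(y)\le Bzw'(z),\qquad0<y\le z\le1/2.\tag{6}
$$

We say that $w$ has *type* $\gamma\in(0,1]$ if $w'$ is continuous and positive on $(0,1)$, with $w'(y)\asymp y^{\gamma-1}$ near $0$ and $w'(y)=O((1-y)^{\gamma-1})$ near $1$. Appendix A verifies Assumption 2 for these functions. They include $y^\gamma$ and, for $\gamma\ge1/2$, the function of Tversky and Kahneman [20]. It also verifies Assumption 2 for Prelec's function $w(y)=\exp(-(\ln(1/y))^\alpha)$ with $0<\alpha<1$.

Rounding an exact equilibrium is now inefficient, since its probabilities may lie where $w$ is steepest. We round instead an equilibrium of a perturbed game in the sense of Selten [18]. The size $\eta$ of the perturbation balances its cost against the slope of $w$. Part (b) below shows that this tradeoff cannot be avoided.

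**Theorem 3.** Let Assumption 2 hold, and let $k\ge1$ and $\eta\in(0,1/4]$.

(a) Every game satisfies
$$
R_k(G)\le C\Big[\tau\bar A\,D\,w(1/D)\Big(\eta+\frac mk\Big)+\frac mk\,w'(\eta/D)\Big].
$$

(b) For every $n\ge2$ and $\beta\in(0,1)$, there is a stationary $n$-player game with $|S_i||A_i|=2$ for all $i$, $D=2^{n-1}$ and $\tau=1$, such that
$$
R_k(G)\ge c\,\beta\min\Big\{\eta\,w'(1/D),\ \frac{w'(\eta/D)}k\Big\}.
$$
For $n=2$ it is a repeated $2\times2$ game, and the factor $\beta$ can be omitted.

*Proof of (a):* Let $W$ be the maximum of $\sum_ow(P(o))$ over probability vectors with $D$ coordinates. Then $|g^i_t|\le W$ for every profile. We first bound $W$.

For $y\in[1/D,1/2]$, averaging the first inequality of (6) over $(0,1/D]$ gives $w'(y)\le BDw(1/D)$. Hence $w(y)\le w(1/D)(1+BDy)$ on $[0,1/2]$. At most one coordinate of $P$ exceeds $1/2$. Also $Dw(1/D)\ge w'(1/2)/B$ by (6). Together these facts give
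$$
W\le C\,D\,w(1/D).\tag{7}
$$

Let $\eta_1$ be the least multiple of $1/k$ that is at least $\max\{\eta,m/k\}$. Then $\eta_1\le\eta+m/k$. If $\eta_1>1/\bar A$, the claim follows from the trivial bound $R_k\le2W$. Otherwise, let $\pi$ be the equilibrium of Lemma 1(a) with lower bound $\eta_1$.

*The cost of the perturbation.* Fix player $i$. The optimal unnormalized values against $\pi^{-i}$ satisfy
$$
Q_t(s,a)=g^i_t(s,a)+\beta\sum_{s'}q^i_t(s'|s,a)V_{t+1}(s'),\qquad V_t(s)=\max_aQ_t(s,a).
$$
Write $\operatorname{sp}$ for the maximum of a function minus its minimum. Then $\operatorname{sp}Q_t\le2W+\beta\nu\operatorname{sp}Q_{t+1}$. The $Q_t$ are uniformly bounded, so $\operatorname{sp}Q_t\le2W\tau$.

By telescoping, a strategy with marginals $\xi_t$ falls short of the optimal normalized payoff by $\sum_t\theta_t\langle V_t-Q_t,\xi_t\rangle$. Consider the strategy that gives probability $\eta_1$ to every action, and the remaining probability to a maximizer of $Q_t(s,\cdot)$. It is permitted in the perturbed game, and it loses at most $2W\tau\bar A\eta_1$. Hence
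$$
R(\pi)\le2W\tau\bar A\eta_1.\tag{8}
$$

*The cost of the rounding.* Round every player's strategy by Lemma 2, and put $\zeta=m/(k\eta_1)\le1$. Fix $i$ and $t$, and write $P=P^i_t$. By Lemma 2(a), $\|\hat P-P\|_1\le m/k$. By Lemma 2(b), $\hat P(o)$ and $P(o)$ are within a factor $e^\zeta$ of each other. Summing over the other coordinates shows that the same is true of $1-\hat P(o)$ and $1-P(o)$.

Suppose that $\hat P(o)\ne P(o)$. Then both numbers lie in $(0,1)$. Since $e^\zeta-1\le2\zeta$, every $y$ between them satisfies
$$|\hat P(o)-P(o)|\le2\zeta\min\{y,1-y\}.$$
Applying (5) with $\eta/D$ in place of $\eta$ gives
$$
w'(y)\le Bw'(\eta/D)\Big(1+\frac{\eta/D}{\min\{y,1-y\}}\Big).
$$
By the mean value theorem,
$$
|w(\hat P(o))-w(P(o))|\le Bw'(\eta/D)\Big(|\hat P(o)-P(o)|+\frac{2\zeta\eta}D\Big).
$$
Summing over $o$ yields $\|\hat g^i_t-g^i_t\|_\infty\le3B(m/k)w'(\eta/D)$. The other term in (2) is at most $Wm/k$. Now (2), (7) and (8) prove (a).

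*Proof of (b):* Players 1 and 2 have one state and the actions $0$ and $1$. Every other player has one action, zero payoff, and two states. That player's state is drawn uniformly and independently at each stage $t\ge2$. The payoffs will depend only on the actions of players 1 and 2.

At stages $t\ge2$, each of these two players therefore gives an action of the other, played with probability $y$, the total weight
$$\tilde w(y)=\frac D2\,w\Big(\frac{2y}D\Big).$$
By (6),
$$
\tilde w'\ge\frac{w'(\eta/D)}{4B}\ \text{ on }[\eta,2\eta],\qquad\tilde w'\ge\frac{w'(1/D)}B\ \text{ on }[1/4,1/2].\tag{9}
$$

The interval $[\eta,2\eta]$ contains an open interval of length $\frac12\min\{\eta,1/k\}$ with no multiple of $1/k$ in it. Let $x_0$ be its midpoint, and put $b=\tilde w(x_0)/\tilde w(1-x_0)\le1$.

Action $0$ pays zero to either player. Action $1$ pays player 1 the amount $1$ against action $0$, and $-1$ against action $1$. It pays player 2 the amount $-b$ against action $0$, and $1$ against action $1$.

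Fix a $k$-uniform profile and a stage $t\ge2$. Let $x$ and $z$ be the probabilities of action $1$ for players 1 and 2. Their perceived rewards for action $1$ are, respectively,
$$
\chi(z)=\tilde w(1-z)-\tilde w(z),\qquad\psi(x)=\tilde w(x)-b\,\tilde w(1-x).
$$
The function $\psi$ is increasing, vanishes at $x_0$, and satisfies $|\psi(x)|\ge|\tilde w(x)-\tilde w(x_0)|$. So (9) gives
$$
|\psi(x)|\ge\frac{\min\{\eta,1/k\}\,w'(\eta/D)}{16B},\qquad\text{and}\qquad|\chi(z)|\ge\frac{w'(1/D)}{4B}\ \text{ if }z\notin(1/4,3/4).
$$

There are two cases.

- Let $x>x_0$. If $z<3/4$, player 2 gains at least $|\psi(x)|/4$ by playing $1$. Otherwise, player 1 gains $x|\chi(z)|\ge\eta|\chi(z)|$ by playing $0$.
- Let $x<x_0$. If $z>1/4$, player 2 gains at least $|\psi(x)|/4$ by playing $0$. Otherwise, player 1 gains $(1-x)|\chi(z)|\ge\eta|\chi(z)|$ by playing $1$.

Since $w'(\eta/D)\ge w'(1/D)/B$, one of the two players gains at least
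$$\frac1{64B^2}\min\Big\{\eta w'(1/D),\ \frac{w'(\eta/D)}k\Big\}$$
at this stage. A player with one state can realize these gains at all stages at once. The stages $t\ge2$ have total weight $\beta$, so the two regrets sum to at least $\beta$ times this quantity. For $n=2$, the argument applies to stage 1 as well. $\Box$

**Corollary 1.** Let Assumption 2 hold, and let $\varepsilon$ be positive and smaller than a constant that depends only on $w$.

(a) Every game has $R_k(G)\le\varepsilon$ for all $k\ge C'w'(\varepsilon)/\varepsilon$, where $C'$ depends only on $w$ and on upper bounds for $m$ and $\tau$. For every $\beta$ and every $k\le cw'(\varepsilon)/\varepsilon$, some repeated $2\times2$ game has $R_k(G)>\varepsilon$.

(b) Let $w$ have type $\gamma$, and put $X=(D^{1-\gamma}/\varepsilon)^{2-\gamma}$. Every game has $R_k(G)\le\varepsilon$ for all $k\ge Cm\tau\bar AX$. For $D=2^{n-1}$, $\beta\ge1/2$ and every $k\le cX$, some game of Theorem 3(b) has $R_k(G)>\varepsilon$.

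(c) Let $w$ be Prelec's function. Every game has $R_k(G)\le\varepsilon$ for all $k\ge Cm\tau\bar A(D/\varepsilon)^2$. For $D=2^{n-1}$, $\beta\ge1/2$ and every $k\le(D/\varepsilon)^{2-o(1)}$, some game of Theorem 3(b) has $R_k(G)>\varepsilon$. Here $o(1)$ is a suitable quantity that tends to zero as $D/\varepsilon\to\infty$.

*Proof:* In Theorem 3(a), take $\eta=c\varepsilon/(\tau\bar ADw(1/D))$ with $c$ small. Then $R_k(G)\le\varepsilon$ whenever
$$
k\ge\frac{Cm}\varepsilon\max\big\{\tau\bar ADw(1/D),\ w'(\eta/D)\big\}.
$$
In Theorem 3(b), take $\eta=C\varepsilon/w'(1/D)$ with $C$ large. Then $R_k(G)>\varepsilon$ whenever $k\le cw'(\eta/D)/\varepsilon$. By (6), $w'$ is bounded below on $(0,1/2]$. Hence both choices of $\eta$ are at most $1/4$ for small $\varepsilon$.

By (6) again, multiplying the argument of $w'$ by a constant changes its value by a bounded factor. This proves (a). For (b), substitute $Dw(1/D)\asymp w'(1/D)\asymp D^{1-\gamma}$ and $w'(\eta/D)\asymp(D/\eta)^{1-\gamma}$. For (c), use $w\le1$ and $w'(y)\le C/y$ on $(0,1/2]$ in the upper bound. In the lower bound, use $w'(y)=y^{-1+o(1)}$ as $y\to0$. $\Box$

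**Remark 3.**

(a) The games of Theorem 3(b) have $m\tau\bar A=O(\ln D)$. Thus the exponents of both $D$ and $\varepsilon$ in Corollary 1(b) and (c) are optimal.

(b) Taking $w(y)=y$ in Corollary 1(a) shows that the order $1/k$ in Theorem 1 is optimal for every $\beta$.

(c) The upper bounds cannot come from uniform continuity of the payoffs, which is the argument used in [21]. In a repeated game, raising the probability of an action from $0$ to $1/k$ at every stage can change the opponent's payoff by $w(1/k)$. That argument therefore needs $w(1/k)=O(\varepsilon)$. For Prelec's function, $w(1/k)\le\varepsilon$ means $k\ge\exp((\ln(1/\varepsilon))^{1/\alpha})$, while the true order is $\varepsilon^{-2+o(1)}$. For type $\gamma$, the two orders are $\varepsilon^{-1/\gamma}$ and $\varepsilon^{-(2-\gamma)}$.

## 5 Applications to the Grid Search Algorithm

Let $K$ bound the stage payoffs, and let $\varepsilon_0$ be the unnormalized accuracy. Algorithm 1 of [21] truncates the game and searches a grid of mesh $\delta$. It accepts a profile if no player gains more than $\varepsilon_0/3$ in the truncated game. If none is accepted, it halves $\delta$.

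The truncated game belongs to our model, with payoffs equal to zero after the truncation. So the grid $\delta=1/k$ contains an accepted profile as soon as one of our upper bounds is at most $(1-\beta)\varepsilon_0/(3K)$. Conversely, an accepted profile is an $\varepsilon_0$-equilibrium under any $k$-uniform continuation. Hence the algorithm accepts nothing on a grid excluded by our lower bounds. These lower bounds are worst-case statements, since the game depends on $k$.

For $L$-Lipschitz $w$, Theorem 1 gives an $\varepsilon_0$-equilibrium on the grid whenever
$$
k\ge\frac{2LK\sum_i(4|S_i|+|A_i|)}{(1-\beta)\varepsilon_0}.
$$
For illustration, take the dimensions of the smart grid example in [21]: three prosumers, each with three storage levels and two actions. Let $\beta=0.9$, $\varepsilon_0=0.01$, $K=1$ and $L=2$. The formula of [21] has $\hat m=134$ and gives $\delta<10^{-113}$. Theorem 1 gives $\delta=1/168000$.

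The simulation in [21] uses Prelec's function with $\alpha=0.8$. For that game, Corollary 1(c) shows that a mesh of order $\varepsilon_0^2$ suffices as $\varepsilon_0\to0$. Our examples are not prosumer games, and we claim no lower bound for that special family.

## 6 Conclusions

We have studied how far the mesh in [21] can be enlarged. For Lipschitz weighting, rounding errors need not accumulate over time, and the optimal worst-case mesh has order $(1-\beta)\varepsilon_0$ for games of fixed size. For two players under Assumption 1, we also found the exact dependence on the size. Under Assumption 2, with bounded size and bounded $\tau$, the optimal mesh for normalized regret $\varepsilon$ has order $\varepsilon/w'(\varepsilon)$.

Two questions are not settled here. We do not know whether the factor $\tau$ in Theorem 3(a) is necessary. This matters only when $w$ has unbounded slope, the players are patient and $\nu$ is close to one. We also do not know whether the upper bound of Theorem 2 holds for every Lipschitz weighting function.

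## Appendix A Verification of Assumption 2

Let $w$ have type $\gamma$, and put $\bar y=\min\{y,1-y\}$. Then $w'(y)\le C\bar y^{\gamma-1}$, and
$$\min\{\bar y,\eta\}\,\bar y^{\gamma-1}\le\eta^\gamma\le C\eta w'(\eta).$$
This is (5).

The function of [20] is $w(y)=y^\gamma/(y^\gamma+(1-y)^\gamma)^{1/\gamma}$. It satisfies
$$
\frac{w'(y)}{w(y)}=\frac\gamma y-\frac{y^{\gamma-1}-(1-y)^{\gamma-1}}{y^\gamma+(1-y)^\gamma}.
$$
The subtracted term is less than $1/(2y)$ for $y<1/2$, and it is nonpositive for $y\ge1/2$. So $w'>0$ when $1/2\le\gamma\le1$. The same formula gives the required behavior at both endpoints. Thus $w$ has type $\gamma$.

For Prelec's function, put $x=\ln(1/y)$. Then
$$
w'(y)=\alpha x^{\alpha-1}e^{x-x^\alpha}.
$$
The product $yw'(y)=\alpha x^{\alpha-1}e^{-x^\alpha}$ increases with $y$, which gives (5) for $y\le\eta$. The derivative $w'$ decreases on $(0,1/e]$, and it is continuous and positive on $[1/e,1/2]$. This gives (5) for $\eta\le y\le1/2$. Finally, as $y\to0$ we have $w'(1-y)\asymp y^{\alpha-1}$ and $w'(y)=y^{-1+o(1)}$. Hence $w'(1-y)\le Cw'(y)$ on $(0,1/2]$, which reduces the case $y>1/2$ to the previous two.

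## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199 (1994), 339–355.

[2] E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, D. S. Menasche. Constrained cost-coupled stochastic games with independent state processes. *Oper. Res. Lett.* 36 (2008), 160–164.

[3] I. Arieli, Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.

[4] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91 (2013), 325–349.

[5] Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654, 2013.

[6] N. Bansal, A. Laddha, S. Vempala. A unified approach to discrepancy minimization. *APPROX/RANDOM*, 2022.

[7] I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41 (1981), 1–9.

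[8] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3 (1981), 1–8.

[9] D. Blackwell, T. S. Ferguson. The Big Match. *Ann. Math. Statist.* 39 (1968), 159–163.

[10] S. R. Etesami, W. Saad, N. B. Mandayam, H. V. Poor. Stochastic games for the smart grid energy management with prospect prosumers. *IEEE Trans. Automat. Control* 63 (2018), 2327–2342.

[11] S. Krishna, D. Latha, D. Reji, A. Trivedi. Stochastic games with distributional entropy objectives. arXiv:2611.18470, 2026.

[12] R. J. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *ACM Conference on Electronic Commerce*, 2003.

[13] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7 (1986), 151–160.

[14] L. E. Ortiz. On sparse discretization for graphical games. arXiv:1411.3320, 2014.

[15] Z. Peng. Bellman-certified rounding for sparse policy deployment in MDPs. arXiv:2610.00325, 2026.

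[16] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

[17] D. Prelec. The probability weighting function. *Econometrica* 66 (1998), 497–527.

[18] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *Internat. J. Game Theory* 4 (1975), 25–55.

[19] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289 (1985), 679–706.

[20] A. Tversky, D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *J. Risk Uncertainty* 5 (1992), 297–323.

[21] Y. Wu, J. Zhang. Nonstationary discounted stochastic games under prospect theory with applications to the smart grid. arXiv:2402.03862, 2024.
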